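# Sharp bounds on the Bayes error from discriminability under additive Gaussian noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Measurement pipelines are often compared on test-retest data before any prediction task is known. Bridgeford et al. proposed making this comparison with *discriminability*, and showed that it bounds the Bayes error in a Gaussian mixture model. Their bound depends on the shape of the noise covariance and is informative only above a threshold. We obtain optimal bounds for the Euclidean distance and independent additive Gaussian noise. For any nonconstant signal and a fixed noise shape, the inequality becomes an identity: the Bayes error of every task is a nonincreasing function of discriminability. When the shape is unknown and the signal has finite variance, any discriminability above 1/2 guarantees performance at least as good as under isotropic noise of a specified level. This level is optimal for every signal with a continuous positive density. For two Gaussian classes with a common spherical covariance in dimension at least 1000, we find the exact largest Bayes error at each discriminability. It is attained only by rank-one noise along the difference of the class means. For a general common covariance, we find the limit of the largest error as the effective rank grows.

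## 1 Introduction

A reliability statistic can guide experimental design only if it constrains the analyses that follow. For univariate Gaussian data, the intraclass correlation coefficient (ICC) does so exactly, through the attenuation formula. Multivariate data are harder, because noise has directions as well as a magnitude, and a single number does not reveal which directions a later task will need.

Bridgeford et al. [1] addressed this problem with discriminability, the probability $D$ that a measurement lies closer to its own replicate than to a measurement of another item. For a two-class Gaussian mixture observed in Gaussian noise, their main theorem gives $L^*\le\gamma(D)$, where $L^*$ is the Bayes error and $\gamma$ is decreasing. The proof uses the Markov and Paley–Zygmund inequalities. It is informative only when $D>1-b/2$, where $b$ is a moment ratio of the noise. Moreover, $\gamma$ depends on the normalized noise covariance, so pipelines with different noise shapes need not share a bound. The journal version also allows moment conditions in place of normality; we treat only Gaussian noise.

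Exact results have been available in one dimension. Wang et al. [2] express $D$ as an increasing function of ICC in the univariate Gaussian model, and give an approximation in the multivariate model. Bleakley and Ramdas [3] study a closely related univariate Gaussian probability for nearest-neighbor classification. To our knowledge, neither the best multivariate $\gamma$ nor the monotonicity of $D$ in the multivariate noise level was known.

Our contributions, all for Gaussian noise and the Euclidean distance, are as follows.

1. For a fixed noise shape and any nonconstant signal, we replace $L^*\le\gamma(D)$ by an equality (Theorem 1).
2. For signals of finite variance, we remove the dependence on noise shape and cover every $D>1/2$. The resulting bound holds for all tasks and has a sharp constant (Theorem 2).
3. For spherical Gaussian mixtures in dimension at least 1000, we find the best $\gamma$ valid for all noise covariances, together with the cases of equality (Theorem 3).
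4. For mixtures with a general common covariance, we find the best such $\gamma$ in the limit of large effective rank (Theorem 4).

Differentiating a distribution function in the eigenvalues through its Laplace transform is a method from the study of positive Gaussian quadratic forms and gamma sums [4–6]. We apply it to an indefinite, noncentral form. We also use the classical Poisson representation of noncentral chi-square laws and the Riccati method for Bessel ratios (see [7]).

## 2 Methods

### 2.1 The measurement model

**Assumption 1 (Gaussian noise).** The pairs $(\theta_i,y_i)$ are i.i.d. The signal $\theta_i\in\mathbb R^d$ is not almost surely constant, and the label $y_i$ takes finitely many values. The measurements are
$$x_i^j=\theta_i+\epsilon_i^j,\qquad \epsilon_i^j\overset{iid}{\sim}\mathcal N(c,\Sigma),$$
with the noise independent of the signals and labels. The matrix $\Sigma\succeq0$ may be singular.

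Assumption 1 holds throughout. A *task* is a choice of the conditional law of $y$ given $\theta$. The model of [1] adds the following.

**Assumption 2 (Gaussian mixture).** The label is binary with probabilities $\pi_0,\pi_1>0$, and $\theta\mid y\sim\mathcal N(\mu_y,\Sigma_\theta)$ with $\Delta=\mu_1-\mu_0\ne0$.

### 2.2 Discriminability and the Bayes error

The population discriminability is
$$D(\Sigma)=\mathbb P\big(\|x_1^1-x_1^2\|<\|x_1^1-x_2^1\|\big).$$
Let $L^*(\Sigma)$ be the Bayes error for predicting $y$ from one measurement. Adding independent noise cannot reduce this error, so
$$\Sigma_1\preceq\Sigma_2\quad\Longrightarrow\quad L^*(\Sigma_1)\le L^*(\Sigma_2).\tag{1}$$
Under Assumption 2, $L^*=B(m)$, where $m^2=\Delta^\top(\Sigma_\theta+\Sigma)^{-1}\Delta$ and $B$ is the strictly decreasing function
$$B(m)=\pi_0\Phi\Big(-\frac m2-\frac1m\log\frac{\pi_0}{\pi_1}\Big)+\pi_1\Phi\Big(-\frac m2+\frac1m\log\frac{\pi_0}{\pi_1}\Big).$$

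Below, $g_0,g_1,g_2$ are independent standard normal variables, and $\Psi$ is the distribution function of $g_1g_2$. For matrices, $\|\cdot\|$ is the operator norm.

## 3 Results

### 3.1 For a fixed noise shape, discriminability determines the Bayes error

**Theorem 1.** *If $\Sigma_1\preceq\Sigma_2$ are distinct, nonzero and commuting, then $D(\Sigma_1)>D(\Sigma_2)$. Consequently, for every task and every noise shape $\Sigma'\ne0$, there is a nonincreasing function $\gamma$ such that*
$$L^*(t\Sigma')=\gamma\big(D(t\Sigma')\big)\qquad\text{for all }t>0.$$

The proof is in Appendix B. This $\gamma$ uses the same inputs as the bound of [1], and no bound with those inputs can be smaller. Among pipelines with one noise shape, the more discriminable pipeline is at least as accurate on every task. Appendix D shows that the commutation hypothesis cannot be dropped, even for Gaussian mixtures.

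### 3.2 An optimal bound for all noise shapes and all tasks

For $D_0\in(1/2,1)$, define
$$\lambda_*(D_0)=\sup\{\|v\|^2: D(vv^\top)\ge D_0\},$$
with $\sup\emptyset=0$. This quantity depends only on $D_0$ and the law of the signal.

**Theorem 2.** *Suppose $V=\operatorname{tr}\operatorname{Cov}(\theta)<\infty$.*

*(a) If $D(\Sigma)\ge D_0$, then $L^*(\Sigma)\le L^*(\lambda_*(D_0)I)$ for every task.*

*(b) If $\theta$ has a continuous positive density, then (a) fails for some binary task whenever $\lambda_*(D_0)$ is replaced by a smaller nonnegative number.*

*(c) We have*
$$\lambda_*(D_0)\le\frac{V}{\sqrt3\,\Psi^{-1}(D_0)}.$$
*For each $D_0$ and $V$, the right side is the supremum of $\lambda_*(D_0)$ over all dimensions and signal laws.*

The proof is in Appendix B. Under Assumption 2 we have $V=\operatorname{tr}\Sigma_\theta+\pi_0\pi_1\|\Delta\|^2$. So for every $D=D(\Sigma)\in(1/2,1)$,
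$$L^*\le B\left(\sqrt{\Delta^\top\Big(\Sigma_\theta+\frac{V}{\sqrt3\,\Psi^{-1}(D)}I\Big)^{-1}\Delta}\right).$$
The noise enters this bound only through $D$.

### 3.3 The worst noise for a spherical mixture has rank one

Theorem 2 is optimal when all tasks are considered together. We now fix the task of Assumption 2, with $\Sigma_\theta=\sigma^2I$ and $\sigma>0$. Let $\iota$ be Bernoulli with mean $2\pi_0\pi_1$, and put $U=\iota\|\Delta\|+\sqrt2\sigma g_0$. Define
$$F(s)=\mathbb P\Big((U+\sqrt{2s}\,g_1)(U+\sqrt{6s}\,g_2)+2\sigma^2\chi^2_{d-1}>0\Big),$$
where $\iota,g_0,g_1,g_2,\chi^2_{d-1}$ are independent. By (2) below, $F(s)=D(see^\top)$ for $e=\Delta/\|\Delta\|$. By Theorem 1, $F$ is a continuous decreasing bijection from $[0,\infty)$ onto $(1/2,1]$.

**Theorem 3.** *Under Assumption 2 with $\Sigma_\theta=\sigma^2I$, $\sigma>0$ and $d\ge1000$, every noise covariance $\Sigma$ satisfies*
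$$L^*(\Sigma)\le\gamma_*\big(D(\Sigma)\big),\qquad \gamma_*(D)=B\left(\frac{\|\Delta\|}{\sqrt{\sigma^2+F^{-1}(D)}}\right).$$
*Equality holds if and only if $\Sigma$ is a multiple of $\Delta\Delta^\top$. In particular, the bound is attained at every $D\in(1/2,1]$.*

The proof is in Appendix C. The theorem also covers any invertible $\Sigma_\theta$ if discriminability is computed in the Mahalanobis distance of $\Sigma_\theta$. For $d<1000$, the inequality remains true with $F$ computed at $d=1000$, because appending noiseless signal coordinates increases $D$ and leaves $L^*$ unchanged.

### 3.4 General covariances of large effective rank

For $T>0$, define
$$F_\infty(s)=\mathbb P\Big((\iota\|\Delta\|+\sqrt{2s}\,g_1)(\iota\|\Delta\|+\sqrt{6s}\,g_2)+2T>0\Big).$$
By Theorem 1's proof, this function also decreases continuously and strictly from $1$ to $1/2$.

**Theorem 4.** *Fix $\pi_0$, $\|\Delta\|$, $T>0$ and $D_0\in(1/2,1)$. Along any sequence of models satisfying Assumption 2 with $\operatorname{tr}\Sigma_\theta=T$ and $\|\Sigma_\theta\|\to0$,*
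$$\sup\{L^*(\Sigma):D(\Sigma)\ge D_0\}\longrightarrow B\left(\frac{\|\Delta\|}{\sqrt{F_\infty^{-1}(D_0)}}\right).$$

The proof is in Appendix C.

## 4 Discussion

These results say what a discriminability value certifies under Gaussian noise. Within one noise shape, it ranks pipelines exactly. Across shapes, it bounds the largest noise eigenvalue. In the setting of Theorem 3, the least favorable noise is a single artifact aligned with the effect of interest.

**Limitations** We study the population statistic, the Euclidean distance and Gaussian noise whose covariance is the same for all items. The threshold 1000 comes from the proof of Lemma 4 and has not been optimized. For comparison, a connectome on 200 regions has 19,900 edges. We do not determine the exact worst case for the mixture task in lower dimensions, or for nonspherical $\Sigma_\theta$ in a fixed dimension. Theorems 1 and 2 still apply in those cases.

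## Appendix A. A Comparison Principle for Discriminability.

We identify a finite signed measure or integrable function $f$ with its transform $\int e^{-zr}f(dr)$, $z\in i\mathbb R$. Products are then convolutions, and multiplication by $z$ is differentiation. Write
$$\mathsf p_a=\frac1{1+az},\qquad \mathsf n_b=\frac1{1-bz},\qquad \ell_b=\mathsf p_b\mathsf n_b .$$
These are the positive exponential, negative exponential and Laplace laws. The law of $bg_1g_2$ is $\ell_b^{1/2}$.

### A.1 The difference of squared distances

Let $u=\theta_2-\theta_1$. Then $D=\mathbb P(Q>0)$, where
$$Q=\|x_1^1-x_2^1\|^2-\|x_1^1-x_1^2\|^2=\langle u+\sqrt2Z,\;u+\sqrt6Z'\rangle.\tag{2}$$
Here $\sqrt2Z=\epsilon_2^1-\epsilon_1^2$ and $\sqrt6Z'=\epsilon_2^1+\epsilon_1^2-2\epsilon_1^1$, so $Z$ and $Z'$ are independent $\mathcal N(0,\Sigma)$ vectors.

Work in an eigenbasis of $\Sigma$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_d$. Suppose $u\sim\mathcal N(\delta,\tau I)$, where $\tau=0$ corresponds to conditioning on $u$. Gaussian integration gives the transform of $Q$:
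$$M=\prod_jP_{\lambda_j}^{-1/2}e^{-\delta_j^2\psi_{\lambda_j}},\qquad P_\lambda=1+2\tau z-(8\tau\lambda+12\lambda^2)z^2,\qquad \psi_\lambda=\frac{z-4\lambda z^2}{P_\lambda}.\tag{3}$$

For $(\tau,\lambda)\ne(0,0)$, put
$$\rho=\sqrt{\frac{\tau+6\lambda}{\tau+2\lambda}}\in[1,\sqrt3],\qquad m_\pm=\frac{(\rho\pm1)^2}{4\rho},$$
$$a=\tfrac12(\tau+2\lambda)(3-\rho)(1+\rho),\qquad b=\tfrac12(\tau+2\lambda)(3+\rho)(\rho-1).$$
Then $P_\lambda=(1+az)(1-bz)$ and $a-b=2\tau$, and $b=b(\lambda)$ increases with $\lambda$. Since $m_+-m_-=1$ and $m_+b+m_-a=4\lambda$,
$$-\psi_\lambda=\frac{m_+}{a}(\mathsf p_a-1)+\frac{m_-}{b}(\mathsf n_b-1)=-z+z^2k_\lambda,\tag{4}$$
where $k_\lambda$ is the function
$$k_\lambda(r)=m_+e^{-r/a},\qquad k_\lambda(-r)=m_-e^{-r/b}\qquad(r>0).$$
When $\lambda=0$, the terms containing $m_-$ are absent.

### A.2 Two cones

Let $\mathcal S$ be the cone of finite measures that are mixtures of $\mathcal N(w,v)$ with $w\ge0$ and $v\ge0$. It is closed under convolution and contains every finite measure on $[0,\infty)$. It also contains $\ell_b^\alpha$ for $\alpha>0$, which is a centered normal law with gamma-distributed variance.

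**Lemma 1.** *For $c\ge0$ we have $e^{-c\psi_\lambda}\in\mathcal S$. For $0\le\beta\le b(\lambda)$ we have $P_\lambda^{-1/2}/\ell_\beta^{1/2}\in\mathcal S$.*

*Proof.* If $\tau=\lambda=0$, then $e^{-c\psi_\lambda}$ is the point mass at $c$. Otherwise (4) shows that it is compound Poisson. For $\lambda=0$, its jumps are positive. For $\lambda>0$, we have $a\ge b$ and
$$\frac{m_+/a^2}{m_-/b^2}=\Big(\frac{3+\rho}{3-\rho}\Big)^2\ge1.$$
So the jump measure is a multiple of $\ell_b$ plus a measure on $[0,\infty)$. In both cases the jump measure lies in $\mathcal S$, and hence so does the compound Poisson law.

For $a\ge b\ge0$, the function $((1+bz)/(1+az))^{1/2}$ is a law on $[0,\infty)$, with Lévy density $(e^{-r/a}-e^{-r/b})/(2r)$. Using such a law for the variance of a centered normal variable shows that $(\ell_b/\ell_\beta)^{1/2}\in\mathcal S$ for $\beta\le b$. Finally, $P_\lambda^{-1/2}=\ell_b^{1/2}((1+bz)/(1+az))^{1/2}$. ∎

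Let $\mathcal C$ be the cone of bounded continuous functions $J$ such that
$$J(r-w)\ge J(-r-w)\qquad\text{for all }r,w\ge0.$$
We use three properties of this cone.

- **(C1)** A bounded continuous $J$ lies in $\mathcal C$ if it is nondecreasing on $(-\infty,0]$ and $J(r)\ge J(-r)$ for $r\ge0$.
- **(C2)** $\mathcal C$ is closed under convolution with $\mathcal S$. Right shifts preserve it by definition. For a centered normal density $\phi_v$, note that $O(t)=J(t-w)-J(-t-w)$ is odd and nonnegative for $t\ge0$. Hence $(O*\phi_v)(r)=\int_0^\infty O(t)[\phi_v(r-t)-\phi_v(r+t)]\,dt\ge0$ for $r\ge0$.
- **(C3)** If $f\in\mathcal S$ has a bounded density and $b>0$, then $\ell_b^{1/2}f\in\mathcal C$. Indeed, this convolution is bounded, continuous, and a mixture of normal densities with nonnegative means.

**Lemma 2.** *Let $Q_t$ be integrable random variables with transforms $M_t$, and suppose $\partial_tM_t=z^2h_tM_t$ for real integrable functions $h_t$. Suppose that, locally uniformly in $t$,*
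$$|h_t(i\omega)|\le \frac{C}{1+\omega^2},\qquad |M_t(i\omega)|\le\frac C{1+|\omega|}.$$
*Let $J_t$ be the function with transform $h_tM_t$. Then*
$$\partial_t\,\mathbb P(Q_t>0)=-J_t'(0).$$
*We have $J_t'(0)\ge0$ if $J_t\in\mathcal C$. We have $J_t'(0)>0$ if $h_t$ is a positive multiple of $1/P_\lambda$ with $\lambda>0$ and $M_t\in\mathcal S$ has positive mean.*

*Proof.* The inversion formula [8] gives
$$\mathbb P(Q_t>0)=\frac12-\frac1\pi\int_0^\infty\frac{\operatorname{Im}M_t(i\omega)}{\omega}\,d\omega.\tag{5}$$
The stated bounds allow differentiation under the integral and show that $J_t$ is continuously differentiable. The derivative of (5) is
$$-\frac1{2\pi}\int_{\mathbb R} i\omega\,h_t(i\omega)M_t(i\omega)\,d\omega=-J_t'(0).$$
If $J_t\in\mathcal C$, then $J_t(r)\ge J_t(-r)$ for $r\ge0$, so $J_t'(0)\ge0$.

In the last case, $J_t$ is a mixture of $\mathcal N(w,v)$ with $v>0$ and $w\ge0$, and $w>0$ on a set of positive mass. Fatou's lemma, applied to $(J_t(r)-J_t(-r))/(2r)$, bounds $J_t'(0)$ below by the integral of $w\phi_v(w)/v$ against the mixing measure. This integral is positive. ∎

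In all our applications, $M_t$ has a factor $\ell_b^{1/2}$ with $b>0$, which supplies the bound on $M_t$. It also makes the law atomless. We therefore pass to endpoints, such as a vanishing eigenvalue, by weak convergence.

### A.3 Two Bessel inequalities

**Lemma 3.** *For $b>0$, both $\ell_b^{1/2}(\mathsf n_b^2+4\mathsf p_b^2)$ and $\ell_b^{1/2}(\mathsf n_b^3+11\mathsf p_b^3)$ lie in $\mathcal C$.*

*Proof.* Scale so that $b=1$, and drop the subscripts. Let $X_k(r)/\pi$ and $Y_k(r)/\pi$ be the densities of $\ell^{1/2}\mathsf p^k$ and $\ell^{1/2}\mathsf n^k$ at $-r<0$. At $+r$ the two values are interchanged. Both laws are differences of gamma variables, so
$$Y_k,\;X_k=\frac{r^k}{(2k-1)!!}\int_0^\infty(\cosh t\pm1)^ke^{-r\cosh t}\,dt,$$
with the upper sign for $Y_k$. In terms of the modified Bessel functions $K_0(r)$ and $K_1(r)$,
$$\begin{aligned}
Y_1,X_1&=r(K_1\pm K_0),\\
Y_2,X_2&=\tfrac13\big[2r^2K_0+(r\pm2r^2)K_1\big],\\
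Y_3,X_3&=\tfrac1{15}\big[(r^2\pm4r^3)K_0+(2r\pm3r^2+4r^3)K_1\big].
\end{aligned}$$

Let $J=\ell^{1/2}(\mathsf n^k+C\mathsf p^k)$ with $C\ge1$. Since $Y_k\ge X_k$, we have $J(r)\ge J(-r)$. By (C1), it remains to show $J'(-r)\ge0$. From $z\mathsf p^k=\mathsf p^{k-1}-\mathsf p^k$ and $z\mathsf n^k=\mathsf n^k-\mathsf n^{k-1}$,
$$\pi J'(-r)=C(X_{k-1}-X_k)-(Y_{k-1}-Y_k).$$
For $(k,C)=(2,4)$ and $(3,11)$, this equals respectively
$$\frac r3\big[(6+10r)K_1-(15+6r)K_0\big],\qquad \frac r{15}\big[(90r+48r^2)K_0-(40r^2+84r-30)K_1\big].\tag{6}$$

We use the bounds
$$\frac{4r+3}{4r+1}<\frac{K_1}{K_0}<\frac{8r^2+12r+3}{8r(r+1)}.\tag{7}$$
To verify them, let $f$ be either rational function and put $N=r(K_1-fK_0)$. From $K_0'=-K_1$ and $(rK_1)'=-rK_0$,
$$N'-fN=rK_0\,(f^2-1-f/r-f').$$
The last factor equals $-3/(r(4r+1)^2)$ for the lower bound and $9/(64r^2(r+1)^2)$ for the upper bound. Since $N\exp(-\int_1^rf)\to0$ as $r\to\infty$, the sign of $N$ is opposite to the sign of this factor. This proves (7).

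By (7), the first expression in (6) is positive because
$$(6+10r)(4r+3)-(15+6r)(4r+1)=16r^2-12r+3>0.$$
The second is positive because
$$\begin{aligned}
&8r(r+1)(90r+48r^2)-(40r^2+84r-30)(8r^2+12r+3)\\
&\quad=64r^4-48r^3-168r^2+108r+90\\
&\quad=(3r-4)^2(7r^2+13r+5)+r^4+r(3r^2-13r+20)+10>0.\qquad\blacksquare
\end{aligned}$$

## Appendix B. Bounds for Arbitrary Signals.

*Proof of Theorem 1.* Condition on $u$. Then (3) applies with $\tau=0$ and $\delta=u$, and $a=b=\sqrt{12}\lambda$. If $u=0$, then $\mathbb P(Q>0)=1/2$ for every nonzero $\Sigma$.

Let $u\ne0$, and vary one eigenvalue $\lambda=\lambda_j>0$. Differentiating (3) gives $\partial_\lambda M=z^2hM$, where
$$h=\frac{12\lambda}{P_\lambda}+u_j^2\,\frac{4(1-6\lambda z+12\lambda^2z^2)}{P_\lambda^2}
=\frac{12\lambda}{P_\lambda}+u_j^2\big[(2-\sqrt3)\mathsf n_b^2+(2+\sqrt3)\mathsf p_b^2\big].$$
By Lemma 1, $M$ is $\ell_b^{1/2}$ times an element of $\mathcal S$. Since $2+\sqrt3>4(2-\sqrt3)$, Lemma 3 together with (C2) and (C3) shows that the bracket times $M$ lies in $\mathcal C$. The first term of $h$ contributes strictly in Lemma 2, because $\mathbb EQ=\|u\|^2>0$. Hence $\mathbb P(Q>0\mid u)$ is strictly decreasing in each eigenvalue.

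Commuting matrices have a common eigenbasis, so we can pass from $\Sigma_1$ to $\Sigma_2$ by raising one eigenvalue at a time. Averaging over $u$, which is nonzero with positive probability, gives $D(\Sigma_1)>D(\Sigma_2)$.

Thus $t\mapsto D(t\Sigma')$ is strictly decreasing. Define $\gamma$ by composing its inverse with $t\mapsto L^*(t\Sigma')$. This function is nonincreasing by (1). ∎

*Proof of Theorem 2.* (a) The case $\Sigma=0$ follows from (1). Otherwise, let $e_1$ be a top unit eigenvector of $\Sigma$. Theorem 1 gives $D(\lambda_1e_1e_1^\top)\ge D(\Sigma)\ge D_0$. Hence $\Sigma\preceq\lambda_*(D_0)I$, and (1) applies.

(b) By (1), it suffices to consider $0<\lambda<\lambda_*(D_0)$. Choose $v$ with $\|v\|^2>\lambda$ and $D(vv^\top)\ge D_0$. Let $p$ be the density of $\theta$, and let $\varphi$ be the uniform density on a small ball about $0$. Put $f=c(\varphi(\cdot-v)-\varphi)$, with $c>0$ small enough that $|f|\le p$. Define a task by
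$$\mathbb P(y=1\mid\theta)=\frac12+\frac{f(\theta)}{2p(\theta)}.$$
Its Bayes error is $L^*(\Sigma)=\frac12-\frac12\|f*\mathcal N(0,\Sigma)\|_1$. Convolution contracts total variation, so
$$\|f*\mathcal N(0,vv^\top)\|_1/c\le4\Phi(1/2)-2.$$
As the ball shrinks,
$$\|f*\mathcal N(0,\lambda I)\|_1/c\to4\Phi\big(\|v\|/(2\sqrt\lambda)\big)-2,$$
which is strictly larger. So $L^*(vv^\top)>L^*(\lambda I)$ for a sufficiently small ball.

(c) Let $\Sigma\neq0$. By (3) and Lemma 1, $Q$ has the law of
$$\sqrt{12}\,\langle\Sigma\mathbf g,\mathbf g'\rangle+R.$$
Here $\mathbf g,\mathbf g'$ are standard normal vectors, $R$ has law in $\mathcal S$, and the three are independent. Also $\mathbb ER=\mathbb E\|u\|^2=2V$. Represent $R$ as $\mathcal N(W,W')$ given $W,W'\ge0$, so that $\mathbb EW=2V$. Since $\Phi$ is increasing and concave on $[0,\infty)$,
$$D(\Sigma)=\mathbb E\,\Phi\Big(\frac W{\sqrt{12\|\Sigma\mathbf g\|^2+W'}}\Big)\le\mathbb E\,\Phi\Big(\frac V{\sqrt3\,\|\Sigma\mathbf g\|}\Big)\le\Psi\Big(\frac V{\sqrt3\,\lambda_1}\Big).\tag{8}$$
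The last step keeps only the first coordinate of $\Sigma\mathbf g$. Inverting (8) proves the bound.

For sharpness, take $\theta\sim\mathcal N(0,(V/d)I)$ and $\Sigma=\lambda e_1e_1^\top$. As $d\to\infty$, $Q$ converges in law to $\sqrt{12}\lambda g_1g_2+2V$. Therefore $D(\Sigma)\to\Psi(V/(\sqrt3\lambda))$, which exceeds $D_0$ whenever $\lambda$ is below the stated bound. ∎

## Appendix C. The Worst-Case Noise for Gaussian Mixtures.

### C.1 Convexity in the coordinatewise reliability

Fix $\tau=2\sigma^2>0$, and parametrize $\lambda$ by
$$\xi=\rho^2=3-\frac{2\sigma^2}{\sigma^2+\lambda}\in[1,3).$$
This is an affine function of the within-class ICC of a coordinate with noise variance $\lambda$. The next lemma says that $k_\lambda$ is convex in $\xi$, in the order given by $\mathcal C$, once it is smoothed by the other factors of $M$.

**Lemma 4.** *If $n\ge499.5$ and $1<\xi<3$, then $\ell_b^{1/2}\,\mathsf p_{2\tau}^{\,n}\,\partial_\xi^2k_\lambda\in\mathcal C$.*

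*Proof.* Put $\eta=3-\rho^2$, $(a_+,a_-)=(a,b)$ and $\mathcal D=\rho^{-1}\partial_\rho=2\partial_\xi$. Then
$$\frac\tau{a_\pm}=\frac{\eta}{(3\mp\rho)(\rho\pm1)},\qquad \mathcal D\frac\tau{a_\pm}=-\frac{2(3+\rho^2)}{\rho(3\mp\rho)^2(\rho\pm1)^2}.$$
So for $r>0$,
$$\mathcal Dk_\lambda(\pm r)=e^{-r/a_\pm}\Big[\frac{\rho^2-1}{4\rho^3}+\frac r\tau\,\frac{3+\rho^2}{2\rho^2(3\mp\rho)^2}\Big].$$
Differentiating again, the function $G=\rho^3\eta^2\mathcal D^2k_\lambda$ satisfies
$$G(\pm a_\pm r)=e^{-r}(c_0+c_1^\pm r+c_2^\pm r^2),\tag{9}$$
where
$$c_0=\frac{\eta^3}{4\rho^2},\qquad c_1^\pm=\eta\,\frac{6\rho(1+\rho^2)\mp\eta(9+\rho^2)}{2\rho(3\mp\rho)^2},\qquad c_2^\pm=\Big(\frac{3+\rho^2}{3\mp\rho}\Big)^2.$$
Only $c_1^+$ can be negative.

Rescale so that $b=1$, and drop the subscript $b$. We must show $\ell^{1/2}\mathsf p_\kappa^{\,n}G\in\mathcal C$, where
$$\kappa=\frac{2\tau}b=\frac{2\eta}{(3+\rho)(\rho-1)}$$
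is decreasing in $\rho$. We distinguish three ranges.

**Case 1: $1<\rho\le1.4$.** Here $\kappa>1$, so $\mathsf n\,\mathsf p_\kappa=\ell\,(1+z)/(1+\kappa z)\in\mathcal S$.

We claim that $G\ge0$ on the positive axis. This is clear if $c_1^+\ge0$. Otherwise it follows from $(c_1^+)^2\le4c_0c_2^+$, which is equivalent to
$$\eta(9+\rho^2)-6\rho(1+\rho^2)\le2\sqrt\eta\,(3+\rho^2)(3-\rho).$$
In this range the left side is at most $8$ and the right side is at least $12.8$, which proves the claim.

Thus $G$ is a nonnegative combination of $\mathsf n,\mathsf n^2,\mathsf n^3$ plus a nonnegative function on $[0,\infty)$. Since $n\ge3$, we get $\mathsf p_\kappa^{\,n}G\in\mathcal S$, and (C3) applies.

**A decomposition for $\rho\ge1.4$.** Let $\zeta=\eta(9+\rho^2)/(6\rho(1+\rho^2))$. This is decreasing in $\rho$ and is less than $1$ in this range. Define
$$q_1=\frac{c_1^+}{ac_1^-}=\Big(\frac{3+\rho}{3-\rho}\Big)^3\,\frac{\rho-1}{\rho+1}\,\frac{1-\zeta}{1+\zeta},\qquad q_2=\frac{c_2^+}{a^2c_2^-}=\Big(\frac{3+\rho}{3-\rho}\Big)^4\Big(\frac{\rho-1}{\rho+1}\Big)^2.$$
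Both increase with $\rho$. At $\rho=1.4$, they exceed $1.28$ and $1.58$ respectively. At $\rho=1.695$, both exceed $11.1$.

Since $e^{-r/a}\ge e^{-r}$ for $r>0$, (9) gives
$$G=2c_0\,\ell+c_1^-(\mathsf n^2+q_1\mathsf p^2)+2c_2^-(\mathsf n^3+q_2\mathsf p^3)+G_+,\tag{10}$$
where $G_+$ is a bounded, integrable, nonnegative function on $[0,\infty)$. The terms $\ell$ and $G_+$, and nonnegative multiples of $\mathsf p^2$ and $\mathsf p^3$, are handled by (C2) and (C3).

**Case 2: $1.695\le\rho<\sqrt3$.** Here $q_1\ge4$ and $q_2\ge11$. Apply Lemma 3 and (C2) to (10).

**Case 3: $1.4\le\rho\le1.695$.** Here $q_1,q_2\ge1$, so it suffices to treat
$$\mathsf n^2+\mathsf p^2=2\ell^2(1+z^2),\qquad \mathsf n^3+\mathsf p^3=2\ell^3(1+3z^2).$$
The gamma density $f=\mathsf p_\kappa^{\,n}$ satisfies
$$\frac{f''(r)}{f(r)}=\frac{(n-1)(n-2)}{r^2}-\frac{2(n-1)}{\kappa r}+\frac1{\kappa^2}\ge-\frac1{(n-2)\kappa^2}.$$
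In this range $\kappa>0.0778$, so $(n-2)\kappa^2>3$. Hence $(1+z^2)\mathsf p_\kappa^{\,n}$ and $(1+3z^2)\mathsf p_\kappa^{\,n}$ are nonnegative functions on $[0,\infty)$. Their convolutions with $\ell^2$ and $\ell^3$ lie in $\mathcal S$, and (C3) completes the proof. ∎

### C.2 Spherical mixtures

*Proof of Theorem 3.* Let $\Delta_j$ be the coordinates of $\Delta$ in an eigenbasis of $\Sigma$. Define $s\in[0,\lambda_1]$ by
$$\frac{\|\Delta\|^2}{\sigma^2+s}=\sum_j\frac{\Delta_j^2}{\sigma^2+\lambda_j}.\tag{11}$$
Then $L^*(\Sigma)=B(\|\Delta\|/\sqrt{\sigma^2+s})$. It suffices to prove $D(\Sigma)\le F(s)$, with equality only if $\Sigma=see^\top$.

Theorem 1 gives $1/2<D(\Sigma)<1$ for $\Sigma\ne0$, which settles the case $s=0$. Assume $s>0$. Given the two labels, $u$ is $\mathcal N(0,\tau I)$ or $\mathcal N(\pm\Delta,\tau I)$. So (3) holds with $\delta_j^2=\iota\Delta_j^2$, where $\iota$ indicates that the labels differ. We fix $\iota$ and change (3) in three steps, none of which decreases $\mathbb P(Q>0)$. By Lemma 1, all intermediate transforms are probability laws in $\mathcal S$, and they have positive mean.

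**Step 1.** For each $j\ge2$, lower $\lambda_j$ to $0$ in the factor $P_{\lambda_j}^{-1/2}$ only. Since
$$\partial_\lambda\log P_\lambda^{-1/2}=z^2\,\frac{4\tau+12\lambda}{P_\lambda},$$
Lemma 2 shows that $\mathbb P(Q>0)$ does not decrease, and that it increases strictly if $\lambda_2>0$. With $n=(d-1)/2$, the transform becomes
$$P_{\lambda_1}^{-1/2}\,\mathsf p_{2\tau}^{\,n}\exp\Big(-\iota\sum_j\Delta_j^2\psi_{\lambda_j}\Big).$$

**Step 2.** If $\iota=1$, replace the exponent by $-\|\Delta\|^2\psi_s$. To justify this, consider
$$M_t=P_{\lambda_1}^{-1/2}\,\mathsf p_{2\tau}^{\,n}\exp\Big(-(1-t)\|\Delta\|^2\psi_s-t\sum_j\Delta_j^2\psi_{\lambda_j}\Big),\qquad0\le t\le1.$$
By (4), $\partial_tM_t=z^2hM_t$ with
$$h=\sum_j\Delta_j^2k_{\lambda_j}-\|\Delta\|^2k_s.$$
Because $\tau>0$, each $\psi_\lambda$ is bounded on $i\mathbb R$. So $h$ has the decay required in Lemma 2.

Let $\xi_j$ and $\bar\xi$ correspond to $\lambda_j$ and $s$. Equation (11) says that $\bar\xi$ is the average of the $\xi_j$ with weights $\Delta_j^2/\|\Delta\|^2$. Taylor's formula therefore gives
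$$h=\int_1^{\xi_1}w(\xi)\,\partial_\xi^2k\;d\xi,\qquad w(\xi)=\sum_j\Delta_j^2(\xi_j-\xi)_+-\|\Delta\|^2(\bar\xi-\xi)_+ ,$$
and $w\ge0$ by Jensen's inequality. By (9), $\partial_\xi^2k$ is bounded with exponential tails, uniformly for $\xi\in(1,\xi_1]$. So we may convolve under the integral.

For each such $\xi$, the corresponding $b$ is at most $b(\lambda_1)$. By Lemma 1, $M_t$ is then $\ell_b^{1/2}\mathsf p_{2\tau}^{\,n}$ times an element of $\mathcal S$. Since $d\ge1000$, Lemma 4 and (C2) give $hM_t\in\mathcal C$. By Lemma 2, $\mathbb P(Q_0>0)\ge\mathbb P(Q_1>0)$.

**Step 3.** Lower $\lambda_1$ to $s$ in the factor $P_{\lambda_1}^{-1/2}$. As in Step 1, the probability does not decrease, and it increases strictly if $\lambda_1>s$.

The final transform is (3) for the noise covariance $see^\top$. Averaging over $\iota$ gives $D(\Sigma)\le F(s)$. Equality requires $\lambda_2=0$ and $\lambda_1=s$. In that case (11) forces $\Delta_1^2=\|\Delta\|^2$, so $\Sigma=see^\top$. Conversely, this matrix gives equality by the definition of $F$. ∎

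### C.3 General covariances

*Proof of Theorem 4.* We begin with an approximation. For a mixture with within-class covariance $S$, write $u=\iota\Delta+u'$ with $u'\sim\mathcal N(0,2S)$; the sign of $\Delta$ does not affect the law of $Q$. Let
$$Q^\circ=\langle\iota\Delta+\sqrt2Z,\;\iota\Delta+\sqrt6Z'\rangle+2T.$$
Expanding (2) gives
$$\mathbb E(Q-Q^\circ)^2\le4(\operatorname{tr}S-T)^2+8\|S\|_F^2+8\Delta^\top S\Delta+16\|S\|_F\|\Sigma\|_F.\tag{12}$$
This tends to $0$ if $\operatorname{tr}S\to T$, $\|S\|\to0$ and $\|\Sigma\|_F$ stays bounded.

By (3) and Lemma 1, $Q^\circ$ has an independent summand $\sqrt{12}\lambda_1g_1g_2$. If $\lambda_1$ is bounded away from $0$, then $\mathbb P(|Q^\circ|\le\varepsilon)\to0$ uniformly as $\varepsilon\to0$. So a perturbation of $Q^\circ$ that vanishes in $L^2$ changes $\mathbb P(Q^\circ>0)$ by $o(1)$.

*Lower bound.* Take $\Sigma=see^\top$ with $0<s<F_\infty^{-1}(D_0)$. By (12), $D(\Sigma)\to F_\infty(s)>D_0$. Within-class variation acts as additional independent noise, so $L^*(\Sigma)\ge B(\|\Delta\|/\sqrt s)$. Now let $s$ increase to $F_\infty^{-1}(D_0)$.

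*Upper bound.* Take any sequence of noise covariances with $D(\Sigma)\ge D_0$. Along subsequences with $\lambda_1\to0$ we have $L^*\to0$, so we may assume that $\lambda_1$ is bounded away from $0$.

By (8), $\lambda_1$ is bounded above, and so is $\|\Sigma\|_F$. Indeed, $\|\Sigma\mathbf g\|^2$ has mean $\|\Sigma\|_F^2$ and variance at most $2\lambda_1^2\|\Sigma\|_F^2$. If $\|\Sigma\|_F\to\infty$ along a subsequence, then (8) would give $\limsup D\le1/2$.

Let $\sigma^2=\|\Sigma_\theta\|$ and $d'=\lfloor T/\sigma^2\rfloor\le d$. Then $d'\to\infty$ and $\lambda_{d'}\le\|\Sigma\|_F/\sqrt{d'}\to0$. Consider the $d'$-dimensional mixture with within-class covariance $\sigma^2I$, noise covariance $\operatorname{diag}(\lambda_1,\dots,\lambda_{d'})$, and mean difference
$$\Big(\Delta_1,\dots,\Delta_{d'-1},\big(\textstyle\sum_{j\ge d'}\Delta_j^2\big)^{1/2}\Big).$$
Its Mahalanobis distance is no larger than that of the original model, so its Bayes error is at least $L^*(\Sigma)$. Let $D'$ be its discriminability.

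Let $\Sigma^\circ$ be obtained from $\Sigma$ by setting $\lambda_j=0$ for $j\ge d'$, and form $Q^\circ$ with $\Sigma^\circ$. Theorem 1 gives $D(\Sigma^\circ)\ge D_0$. By (12) and $\lambda_{d'}\to0$, both $D(\Sigma^\circ)$ and $D'$ equal $\mathbb P(Q^\circ>0)+o(1)$. Hence $D'\ge D_0-o(1)$.

The functions $F$ of these spherical models converge pointwise to $F_\infty$. So for any $s>F_\infty^{-1}(D_0)$, eventually $F^{-1}(D')<s$. Theorem 3 then gives $L^*(\Sigma)\le B(\|\Delta\|/\sqrt{\sigma^2+s})$. Let $\sigma\to0$, and then let $s$ decrease to $F_\infty^{-1}(D_0)$. ∎

## Appendix D. Commutation Is Needed in Theorem 1.

Let $\theta=ye_1$, with $y$ uniform on $\{0,1\}$. Compare the noise covariances $A\oplus I_N$ and $A'\oplus I_N$, where
$$A=\begin{pmatrix}10&20\\20&40\end{pmatrix}\preceq A'=\begin{pmatrix}11&19\\19&41\end{pmatrix}.$$
The first has Bayes error $0$, since $e_1$ is outside the range of $A$. The second has positive Bayes error.

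Pairs with equal labels contribute equally to both discriminabilities, so condition on $u=\pm e_1$. By (3), $M=(1-12z^2)^{-N/2}M_A$. The law $M_A$ has mean $1$ and third moment
$$72\|Ae_1\|^2+36\operatorname{tr}A^2+24A_{11}+1.$$
This moment is $126241$ for $A$ and $125833$ for $A'$, a difference of $408$. By (5) and the Taylor expansion of the sine,
$$D(A'\oplus I_N)-D(A\oplus I_N)=\frac1{2\pi}\int_0^\infty(1+12\omega^2)^{-N/2}\big(68\,\omega^2+O(\omega^4)\big)\,d\omega,$$
where the error term is uniform in $\omega$ and $N$. This is positive for large $N$. The noisier pipeline therefore has both a higher discriminability and a higher Bayes error. By continuity, both strict inequalities persist when the classes have covariance $\sigma^2I$ with $\sigma>0$ small.
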